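# Mean Aggregator Is Optimal for Shadow Tomography with Corrupted Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

Shadow tomography estimates the expectation values of $M$ observables in an unknown $d$-dimensional quantum state. We study it when copies are measured one at a time and an adversary replaces a fraction $\delta$ of the outcomes. Existing defenses rely on truncated means. In high dimension, they leave the worst-case error between $\tilde\Omega(\delta\sqrt M)$ and $O(\delta M)$, and they do not address adaptive measurements. We determine the optimal error for every family of observables. Among non-adaptive protocols, it is attained by a plain mean of bounded messages, including the leading constant. Among adaptive protocols, it is given up to a universal factor by the same formula with an infimum and a supremum exchanged. The worst-case error is $\Theta(\min\{1,\delta\sqrt{\min\{M,d\}}\})$ in both models. For Pauli observables, adaptivity gains at most a constant factor. For some other families, it raises the tolerable fraction of corruptions from $\tilde O(d^{-1/2})$ to a constant.

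## 1 Introduction

Many quantum experiments aim to predict a list of expectation values rather than reconstruct a whole state. This task is called shadow tomography (Aaronson, 2018). In its most practical form, each copy of the state is measured separately, and a classical server combines the outcomes (Huang et al., 2020).

Faulty hardware or a malicious party may alter some of these outcomes. Aliakbarpour et al. (2025b) show that corrupting a fraction $\delta$ of them can shift the usual classical-shadow estimate by $\Omega(\delta d)$, even when the median of means is used. They propose a truncated mean instead, and prove a lower bound of $\tilde\Omega(\delta\sqrt{\min\{M,d\}})$ for non-adaptive protocols. For $M<d$, however, the known upper and lower bounds differ by a factor as large as $\sqrt M$. Senge (2026) narrows this gap for a restricted class of observables. The optimal error for a general family, and the value of adaptive measurements, have remained open.

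We approach these questions through an idea from distributed learning. Peng et al. (2024) observe that an attacker who controls labels but not features causes only a bounded disturbance, say of size $A$. The mean aggregator then has bias $O(\delta A)$, and on sufficiently heterogeneous data no robust aggregator improves on this order. A measurement plays the role of a feature, and its outcome plays the role of a label. The server also chooses the measurement, so it can make $A$ as small as quantum mechanics permits. We show that this choice is the only defense needed. Our contributions are as follows.

**C1)** For every family of observables, we find the exact optimal error of non-adaptive protocols, in the limit of many copies and small failure probability. A mean aggregator approaches it with $O(\delta^{-2}\log M)$ copies.

**C2)** For every family, we find the optimal error of adaptive protocols up to a universal factor. An algorithm that never filters a message attains it with $O(\delta^{-2}\log(dM))$ copies.

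**C3)** We close the worst-case gap for all $M$ and $d$, without logarithmic factors. We also give an exact formula for Pauli observables, and construct a family on which the benefit of adaptivity is nearly the largest possible.

## 2 Related Works

Aliakbarpour et al. (2025a) introduce the corruption model for state tomography and testing. For shadow tomography with observables $O_1,\dots,O_M$, Aliakbarpour et al. (2025b) obtain the errors $O(\delta M)$ and $O(\delta\log(1/\delta)\max_j\|O_j\|_F)$. Senge (2026, Section 10.30.31) reports the error $O(\delta\kappa\sqrt{M\log(1/\delta)})$, where $\kappa=\max_\psi\|(\langle\psi|O_j|\psi\rangle)_j\|_2$. For $M$ Pauli observables in dimension $d\ge M^2$, half of which commute, none of these bounds improves on $\delta M$. Our Lemmas 3 and 4 improve all three.

The measurements that we use come from the theory of joint measurability. Any $M$ binary observables become jointly measurable after shrinking by $1/\sqrt M$ (Passer et al., 2018; Bluhm and Nechita, 2018), and random observables are nearly as incompatible as possible (Bluhm et al., 2025). The uniform measurement distinguishes states in proportion to their Frobenius distance (Ambainis and Emerson, 2007; Matthews et al., 2009). Lemmas 4 and 15 are explicit versions of these known facts. Without corruptions, McNulty et al. (2023) use joint measurements for estimation, and Chen et al. (2024) characterize the copy complexity of Pauli shadow tomography. Corollary 11 uses Pauli-covariant measurements, as the latter work does.

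In classical statistics, affine estimators are linked to two-point lower bounds by convex duality (Donoho, 1994; Juditsky and Nemirovski, 2009), and we follow this method for non-adaptive protocols. Attacks on information-limited messages are studied by Cheu et al. (2021) and Acharya et al. (2021). Our coupling adversaries are of the kind used there and by Aliakbarpour et al. (2025a,b). Characterizing interactive learning through a hardest reference model goes back to work on statistical queries and decision making (Feldman, 2017; Chen and Rakhlin, 2025). Our adaptive algorithm uses matrix multiplicative weights (Arora and Kale, 2007), which Aaronson et al. (2018) apply to learning quantum states.

Goldar et al. (2026) show that adaptivity can save copies when learning structured states with Pauli measurements. Our separation concerns robustness instead. It holds for arbitrary single-copy measurements and persists with unlimited copies.

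## 3 Problem Formulation

Let $\mathcal D$ be the set of $d\times d$ density matrices, with $d\ge2$. Fix Hermitian matrices $O_1,\dots,O_M$ with operator norms $\|O_j\|\le1$, and write
$$\|\Delta\|_{\mathcal O}=\max_j|\operatorname{tr}(O_j\Delta)|.$$
There are $W$ workers, each holding one copy of an unknown $\rho\in\mathcal D$. The server assigns a positive operator-valued measure (POVM) $E^w$ to worker $w$, who obtains an outcome $y_w$. Outcome spaces are standard Borel, and all randomness of the server is contained in one seed.

**Definition 1 (Outcome poisoning attacks).** Let $\delta\in(0,1]$ with $\delta W$ an integer. The server receives $\hat y_1,\dots,\hat y_W$, where $\hat y_w\ne y_w$ for at most $\delta W$ workers. The adversary knows $\rho$ and the seed.

- In a *non-adaptive* protocol, the POVMs depend only on the seed. The adversary may see all outcomes before acting.
- In an *adaptive* protocol, $E^w$ may also depend on $\hat y_1,\dots,\hat y_{w-1}$. The adversary chooses $\hat y_w$ after seeing $y_1,\dots,y_w$.

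A protocol is *$(\varepsilon,\eta)$-accurate* if, for every state and adversary, its outputs satisfy $\max_j|\hat o_j-\operatorname{tr}(O_j\rho)|\le\varepsilon$ with probability at least $1-\eta$.

The non-adaptive model is that of Aliakbarpour et al. (2025b). For a POVM $E$ and a bounded real function $h$, write $E(h)=\int h\,dE$, and define
$$\|\Delta\|_E=\max_{|h|\le1}\operatorname{tr}(E(h)\Delta),\qquad \mathrm{TV}_E(\rho,\sigma)=\tfrac12\|\rho-\sigma\|_E .$$
The latter is the total variation distance between the two outcome distributions.

A *sign measurement* is a POVM $(F_s)$ with outcomes $s\in\{\pm1\}^m$. Its marginals are $G_j=\sum_s s_jF_s$. The set $\mathcal J_m$ of all tuples of marginals is compact and convex. For any POVM $E$,
$$|h_1|,\dots,|h_m|\le1\quad\Longrightarrow\quad (E(h_1),\dots,E(h_m))\in\mathcal J_m. \tag{1}$$
Indeed, one can measure $E$ and round each $h_j(y)$ to a random sign with that mean.

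We analyze two algorithms. The first is the mean aggregator.

> **Algorithm 1.** Input: a POVM $E$ and functions $h_1,\dots,h_M$.
>
> 1. Every worker measures $E$.
> 2. The server outputs $\hat o_j=\frac1W\sum_w h_j(\hat y_w)$.

The second adapts the measurement to a running guess of the state. It also adds up all messages without inspecting them.

> **Algorithm 2.** Input: a rule $\tau\mapsto G(\tau)\in\mathcal J_{2M}$ and a step size $\gamma$. Initialize $S^1=0\in\mathbb C^{d\times d}$ and $u^1=0\in\mathbb R^{2M}$. For $w=1,\dots,W$:
>
> 1. The server forms the state $\tau^w\propto\exp(\gamma S^w)$ and the probability vector $\mu^w_k\propto\exp(\gamma u^w_k/2)$.
> 2. Worker $w$ performs a sign measurement with marginals $G^w=G(\tau^w)$. The server receives $\hat s^w$.
> 3. The server sets $u^{w+1}_k=u^w_k+\hat s^w_k-\operatorname{tr}(G^w_k\tau^w)$ and $S^{w+1}=S^w+\sum_k\mu^w_kG^w_k$.
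>
> Output $\hat o_j=\operatorname{tr}(O_j\bar\tau)$, where $\bar\tau=\frac1W\sum_w\tau^w$.

## 4 Error Analysis

The following property is the counterpart of the bounded-disturbance assumption of Peng et al. (2024).

**Definition 2 ($A$-representation).** A POVM $E$ with functions $h_1,\dots,h_M$ is an $A$-representation of the observables if $E(h_j)=O_j$ and $|h_j|\le A$ for all $j$.

**Lemma 3.** With an $A$-representation, Algorithm 1 is $(\varepsilon,\eta)$-accurate for
$$\varepsilon=2\delta A+A\sqrt{2\log(2M/\eta)/W}.$$

*Proof.* Each corruption changes a sum by at most $2A$. The uncorrupted messages are independent, lie in $[-A,A]$, and have mean $\operatorname{tr}(O_j\rho)$. Apply Hoeffding's inequality and a union bound. ∎

### 4.1 Construction of Bounded Messages

Classical shadows are unbiased, but their range can be of order $d$. Much smaller ranges are possible.

**Lemma 4.** An $A$-representation exists if $A>0$ satisfies either of the following:

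(a) $A\ge\|\sum_jO_j^2\|^{1/2}$;

(b) $A\ge2\sqrt e\,\max_j\|O_j\|_F$.

*Proof.* See Appendix A. ∎

Both constructions are explicit, and neither depends on $\delta$. Part (a) already gives the limiting error $2\delta\sqrt M$ for every family.

To treat each family optimally, we allow a small bias. Define
$$\omega(E,\rho,t)=\max\{\|\sigma-\rho\|_{\mathcal O}:\sigma\in\mathcal D,\ \mathrm{TV}_E(\rho,\sigma)\le t\},$$
and
$$\varepsilon_{\rm na}(\delta)=\tfrac12\inf_E\sup_{\rho}\ \omega(E,\rho,2\delta),\qquad \varepsilon_{\rm ad}(\delta)=\tfrac12\sup_\rho\inf_E\ \omega(E,\rho,2\delta). \tag{2}$$
Clearly $\varepsilon_{\rm ad}\le\varepsilon_{\rm na}\le1$. Replacing $\sigma$ by $c\sigma+(1-c)\rho$ shows that
$$\omega(E,\rho,ct)\ge c\,\omega(E,\rho,t)\qquad(0\le c\le1). \tag{3}$$
An $A$-representation gives
$$\|\Delta\|_{\mathcal O}\le A\|\Delta\|_E,\qquad\text{and hence}\qquad\varepsilon_{\rm na}(\delta)\le2\delta A. \tag{4}$$
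Conversely, each quantity in (2) yields bounded messages.

**Lemma 5.**

(a) There are $G\in\mathcal J_M$, $a_j\ge0$ and $c_j\in\mathbb R$ such that, for all $j$,
$$\|O_j-a_jG_j-c_jI\|+2\delta a_j\le\varepsilon_{\rm na}(\delta).$$

(b) Let $Q_1,\dots,Q_{2M}$ list the matrices $\pm O_j$. For each $\tau\in\mathcal D$ there is $G(\tau)\in\mathcal J_{2M}$ such that, for all $k$ and all $\sigma\in\mathcal D$,
$$\operatorname{tr}(Q_k(\sigma-\tau))\le2\varepsilon_{\rm ad}(\delta)+\frac{\varepsilon_{\rm ad}(\delta)}{2\delta}\operatorname{tr}(G_k(\tau)(\sigma-\tau)).$$

*Proof.* See Appendix B. ∎

### 4.2 Main Results

We first bound the errors of the two algorithms.

**Theorem 6.** Run Algorithm 1 with the sign measurement of Lemma 5(a) and $h_j(s)=a_js_j+c_j$. It is $(\varepsilon,\eta)$-accurate for
$$\varepsilon=\varepsilon_{\rm na}(\delta)\left(1+\sqrt{\frac{\log(2M/\eta)}{2\delta^2W}}\right).$$

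*Proof.* See Appendix B. ∎

**Theorem 7.** Let $L=\log(2dM/\eta)$. Run Algorithm 2 with the rule of Lemma 5(b) and $\gamma=\sqrt{2L/W}$. It is $(\varepsilon,\eta)$-accurate for
$$\varepsilon=4\,\varepsilon_{\rm ad}(\delta)\left(1+\sqrt{\frac{L}{\delta^2W}}\right).$$

*Proof.* See Appendix C. ∎

The matching lower bounds hold for all measurements, all aggregators and any number of workers.

**Theorem 8.** Let $\eta<1/2$, and consider an $(\varepsilon,\eta)$-accurate protocol.

(a) If it is non-adaptive, then $\varepsilon\ge(1-2\eta)\,\varepsilon_{\rm na}(\delta)$.

(b) If it is adaptive, then $\varepsilon\ge\frac12(1-2\eta)\,\varepsilon_{\rm ad}(\delta)$.

Both bounds hold even against adversaries that cannot see future outcomes.

*Proof.* See Appendix D. ∎

Let $W\to\infty$ and then $\eta\to0$. The optimal non-adaptive error tends exactly to $\varepsilon_{\rm na}(\delta)$, so no robust aggregator improves on the mean for any family. In the same limit, the optimal adaptive error lies between $\varepsilon_{\rm ad}(\delta)/2$ and $4\varepsilon_{\rm ad}(\delta)$. We next evaluate both quantities in the worst case.

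**Theorem 9.** Let $B=\min\{1,\delta\sqrt{\min\{M,d\}}\}$. Every family of $M$ observables satisfies $\varepsilon_{\rm na}(\delta)\le7B$, and some family satisfies $\varepsilon_{\rm ad}(\delta)\ge B/5$.

*Proof.* See Appendix E. ∎

Table 1 compares these results with earlier ones.

| Method | Error |
|---|---|
| Direct measurements (Aliakbarpour et al., 2025b) | $O(\delta M)$ |
| Truncated shadows (Aliakbarpour et al., 2025b) | $O(\delta\sqrt d\,\log(1/\delta))$ |
| Truncated random combinations (Senge, 2026) | $O(\delta\kappa\sqrt{M\log(1/\delta)})$, with $\kappa$ up to $\sqrt M$ |
| Earlier lower bound, non-adaptive | $\tilde\Omega(\delta\sqrt{\min\{M,d\}})$ |
| **Mean (Lemmas 3 and 4)** | $O(\delta\sqrt{\min\{M,d\}})$ |
| **Lower bound, adaptive (Theorems 8 and 9)** | $\Omega(\delta\sqrt{\min\{M,d\}})$ |

*Table 1: Worst-case errors with sufficiently many copies, when $\delta\sqrt{\min\{M,d\}}\le1$.*

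**Remark 10.** The measurements of Lemma 5 depend on $\delta$, and we do not claim that they can be found efficiently. The measurement of Lemma 4(a) has a simple circuit when $O_j^2=I$ for all $j$. Prepare $M$ ancilla qubits in the state $(|0^M\rangle+M^{-1/2}\sum_j|e_j\rangle)/\sqrt2$, where $e_j$ is the $j$-th unit bit string. Apply $O_j$ controlled on ancilla $j$, and measure every ancilla in the $X$ basis.

## 5 Examples

We illustrate the results analytically on two classes of observables.

### 5.1 Pauli Observables

For non-identity Pauli operators $O_1,\dots,O_M$, define
$$\beta=\min_\mu\max_\psi\sum_j\mu_j|\langle\psi|O_j|\psi\rangle|,$$
where $\mu$ ranges over probability vectors and $\psi$ over unit vectors.

**Corollary 11.** For every such family,
$$\varepsilon_{\rm na}(\delta)=\min\{1,2\delta/\beta\},\qquad\varepsilon_{\rm ad}(\delta)\ge\min\{1/2,2\delta/\beta\}.$$
For $M$ pairwise anticommuting Pauli operators, $\varepsilon_{\rm na}(\delta)=\min\{1,2\delta\sqrt M\}$.

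*Proof.* See Appendix E. ∎

Thus the constant in the bound $2\delta\sqrt M$ is sharp for non-adaptive protocols. On Pauli families, adaptivity gains at most a constant factor.

### 5.2 Impact of Adaptivity

For general observables, the order of the infimum and supremum in (2) matters.

**Theorem 12.** Let $\theta\in(0,1)$, let $M\ge2$ be even, and put $k=\lceil16\theta^{-2}\log M\rceil$. There are $M$ observables in dimension $d=kM$ such that, for all $\delta$,
$$\varepsilon_{\rm ad}(\delta)\le\theta+14\delta,\qquad\varepsilon_{\rm na}(\delta)\ge\min\left\{1,\frac{2\delta\sqrt M}{7k}\right\}.$$

*Proof.* See Appendix F. ∎

Fix a small $\theta$ and let $M$ grow. Algorithm 2 has error $O(\theta)$ with $O(\log M)$ copies, even when a constant fraction $\theta$ of them is corrupted. Every non-adaptive protocol has error at least $1-2\eta$ once $\delta\ge7k/(2\sqrt M)=\tilde O(d^{-1/2})$. This fraction is exponentially small in the number of qubits. The gap is the largest possible up to a logarithmic factor, since Lemma 4(a) tolerates a fraction of order $1/\sqrt M$ for every family.

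## 6 Conclusions

We determined the optimal error of single-copy shadow tomography with corrupted outcomes, for every family of observables. Once the measurement is chosen to bound the disturbance of each outcome, plain averaging is optimal. The exact adaptive constant, the smallest number of copies for a given family, and measurements on several copies at once remain open.

## Appendix A. Proof of Lemma 4

**(a)** For $s\in\{\pm1\}^M$, put
$$H_s=\frac1A\sum_js_jO_j,\qquad R=\frac1{A^2}\sum_jO_j^2,\qquad F_s=2^{-M-1}\big[(I+H_s)^2+I-R\big].$$
Since $R\preceq I$, each $F_s$ is positive semidefinite. For uniform $s$ we have $\mathbb EH_s=0$ and $\mathbb EH_s^2=R$, so $\sum_sF_s=I$. The part of $F_s$ that is odd under $s\mapsto-s$ is $2^{-M}H_s$. Hence $\sum_ss_jF_s=\mathbb E[s_jH_s]=O_j/A$. Take $h_j(s)=As_j$.

If all $O_j^2=I$ and $A=\sqrt M$, then $R=I$. The circuit of Remark 10 has Kraus operators $2^{-(M+1)/2}(I+H_s)$, so it implements $F$.

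**(b)** Let $\nu$ be the standard complex Gaussian measure on $\mathbb C^d$. Then $E(dz)=zz^*\nu(dz)$ is a POVM.

Fix an observable $O\ne0$ and let $b=2\|O\|_F$. The map $x\mapsto x/(1+x^2)$ is a bijection from $[-1,1]$ to $[-1/2,1/2]$. So there is a Hermitian $X$ with $\|X\|\le1$ and $X(I+X^2)^{-1}=O/b$. Corresponding eigenvalues $x$ of $X$ and $o$ of $O$ satisfy $|x|\le2|o|/b$, which gives $\|X\|_F\le1$. Define
$$f(z)=\det(I-\mathrm iX)\,e^{\mathrm iz^*Xz},\qquad h(z)=b\operatorname{Im}f(z).$$
Then $|h|\le b\det(I+X^2)^{1/2}\le b\sqrt e$.

In an eigenbasis of $X$, the coordinates of $z$ are independent, with uniform phases and standard exponential squared moduli. They satisfy
$$\mathbb Ee^{\mathrm ix|z_l|^2}=(1-\mathrm ix)^{-1},\qquad\mathbb E|z_l|^2e^{\mathrm ix|z_l|^2}=(1-\mathrm ix)^{-2}.$$
The off-diagonal entries of $\int f\,dE$ vanish by phase symmetry. Therefore $\int f\,dE=(I-\mathrm iX)^{-1}$, and
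$$E(h)=\frac b{2\mathrm i}\big[(I-\mathrm iX)^{-1}-(I+\mathrm iX)^{-1}\big]=O.$$
The same POVM serves every observable, with $h=0$ when $O=0$. ∎

## Appendix B. Proofs of Lemma 5 and Theorem 6

**Lemma 13.** Let $K$ be a compact convex set of Hermitian matrices containing $0$. Let $E$ be a POVM, $Q$ a Hermitian matrix and $t>0$. Put
$$v=\max\{\operatorname{tr}(Q\Delta):\Delta\in K,\ \|\Delta\|_E\le t\}.$$
Then there are $a\in[0,v/t]$ and $h$ with $|h|\le1$ such that
$$\operatorname{tr}\big((Q-aE(h))\Delta\big)\le v-at\qquad\text{for all }\Delta\in K.$$

*Proof.* The point $\Delta=0$ satisfies the norm constraint strictly. Lagrange duality therefore gives $a\ge0$ with
$$\max_{\Delta\in K}\big[\operatorname{tr}(Q\Delta)-a\|\Delta\|_E\big]=v-at.$$
Taking $\Delta=0$ shows that $a\le v/t$. The set $Z=\{E(h):|h|\le1\}$ is convex. It is compact by the weak-* compactness of the unit ball of $L^\infty(\operatorname{tr}E)$. The left side above equals $\max_{\Delta\in K}\min_{G\in Z}\operatorname{tr}((Q-aG)\Delta)$, and the minimax theorem supplies $h$. ∎

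**Proof of Lemma 5(a).** Fix $\varepsilon'>\varepsilon_{\rm na}(\delta)$, and choose $E$ with $\sup_\rho\omega(E,\rho,2\delta)\le2\varepsilon'$. Apply Lemma 13 to each $O_j$ with
$$K=\{(\sigma-\rho)/2:\rho,\sigma\in\mathcal D\},\qquad t=2\delta.$$
Then $v\le\varepsilon'$. For every Hermitian $X$,
$$\max_{\Delta\in K}\operatorname{tr}(X\Delta)=\tfrac12\big(\lambda_{\max}(X)-\lambda_{\min}(X)\big)=\min_c\|X-cI\|.$$
Hence $\|O_j-a_jE(h_j)-c_jI\|+2\delta a_j\le\varepsilon'$ for some $c_j$. By (1), the tuple $G_j=E(h_j)$ belongs to $\mathcal J_M$. As $\varepsilon'\downarrow\varepsilon_{\rm na}(\delta)$, the parameters $(G,a,c)$ stay in a compact set. Any limit point has the required property. ∎

**Proof of Lemma 5(b).** Fix $\tau$ and $\varepsilon'>\varepsilon_{\rm ad}(\delta)$, and choose $E$ with $\omega(E,\tau,2\delta)\le2\varepsilon'$. Apply Lemma 13 to each $Q_k$ with $K=\mathcal D-\tau$ and $t=4\delta$. Then $v\le2\varepsilon'$ and $a_k\le\varepsilon'/(2\delta)$. By (1), the matrices $G_k=(2\delta a_k/\varepsilon')E(h_k)$ form a tuple in $\mathcal J_{2M}$. For all $\sigma\in\mathcal D$, they satisfy
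$$\operatorname{tr}(Q_k(\sigma-\tau))\le2\varepsilon'+\frac{\varepsilon'}{2\delta}\operatorname{tr}(G_k(\sigma-\tau)).$$
Let $\varepsilon'\downarrow\varepsilon_{\rm ad}(\delta)$ and take a limit point. ∎

**Proof of Theorem 6.** The uncorrupted mean has bias at most $\|O_j-a_jG_j-c_jI\|$, and the adversary moves it by at most $2\delta a_j$. These two terms sum to at most $\varepsilon_{\rm na}(\delta)$. By Hoeffding's inequality, with probability at least $1-\eta$ the sampling error is at most $a_j\sqrt{2\log(2M/\eta)/W}$ for all $j$. Finally, $a_j\le\varepsilon_{\rm na}(\delta)/(2\delta)$. ∎

## Appendix C. Proof of Theorem 7

We first recall the regret bound for matrix multiplicative weights. Let $X^1,\dots,X^W$ be Hermitian $n\times n$ matrices of norm at most $1$, where $\log n\le L$. Put $Y^w=\sum_{v<w}X^v$ and $\pi^w=e^{\gamma Y^w}/\operatorname{tr}e^{\gamma Y^w}$. The Golden–Thompson inequality and Hoeffding's lemma give
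$$\frac{\operatorname{tr}e^{\gamma Y^{w+1}}}{\operatorname{tr}e^{\gamma Y^w}}\le\operatorname{tr}(\pi^we^{\gamma X^w})\le\exp\big(\gamma\operatorname{tr}(\pi^wX^w)+\gamma^2/2\big).$$
Multiplying over $w$ yields
$$\lambda_{\max}\Big(\sum_wX^w\Big)\le\sum_w\operatorname{tr}(\pi^wX^w)+T,\qquad T=\frac L\gamma+\frac{\gamma W}2=\sqrt{2LW}. \tag{5}$$
This holds for every sequence, however it is generated.

Let $s^w$ be the true outcome of worker $w$. Define
$$x^w_k=\operatorname{tr}(G^w_k(\rho-\tau^w)),\qquad\zeta^w_k=s^w_k-\operatorname{tr}(G^w_k\rho),\qquad b^w_k=\hat s^w_k-s^w_k.$$
The increment of $u^w$ in Algorithm 2 is $g^w=x^w+\zeta^w+b^w$, and its entries lie in $[-2,2]$.

Apply (5) first to $X^w=\sum_k\mu^w_kG^w_k$, and then to $X^w=\operatorname{diag}(g^w)/2$. This gives
$$\sum_w\langle\mu^w,x^w\rangle\le T,\qquad\sum_wg^w_k\le\sum_w\langle\mu^w,g^w\rangle+2T\quad\text{for all }k.$$
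Consequently,
$$\sum_wx^w_k\le3T+\sum_w\big(\langle\mu^w,\zeta^w\rangle-\zeta^w_k\big)+\sum_w\big(\langle\mu^w,b^w\rangle-b^w_k\big). \tag{6}$$

The last sum in (6) is at most $4\delta W$, because $|b^w_k|\le2$ and at most $\delta W$ of the vectors $b^w$ are nonzero. The timing of the corruptions is therefore irrelevant.

Now condition on everything that happens before measurement $w$. This fixes $\mu^w$ and $G^w$. The variable $\langle\mu^w,\zeta^w\rangle-\zeta^w_k$ then has mean zero and lies in an interval of length $4$. By the Azuma–Hoeffding inequality, its sum over $w$ exceeds $2T$ with probability at most $\exp(-(2T)^2/(8W))=e^{-L}$. By a union bound, with probability at least $1-\eta$,
$$\frac1W\sum_wx^w_k\le4\delta+5\sqrt{2L/W}\qquad\text{for all }k.$$

Finally, apply Lemma 5(b) with $\sigma=\rho$ and $\tau=\tau^w$, and average over $w$:
$$\operatorname{tr}(Q_k(\rho-\bar\tau))\le2\varepsilon_{\rm ad}(\delta)+\frac{\varepsilon_{\rm ad}(\delta)}{2\delta}\Big(4\delta+5\sqrt{2L/W}\Big).$$
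The $Q_k$ include both signs of every observable, and $5/\sqrt2<4$. The theorem follows. ∎

## Appendix D. Proof of Theorem 8

**(a)** Let $E$ be the following POVM. Draw the seed and a uniform index $w$, measure $E^w$, and record the seed, the index and the outcome. Then
$$\mathrm{TV}_E(\rho,\sigma)=\frac1W\sum_w\mathbb E\,\mathrm{TV}_{E^w}(\rho,\sigma).$$

Fix states with $\|\rho-\sigma\|_{\mathcal O}>2\varepsilon$. Given the seed, let $(y_w,y'_w)$ be independent maximal couplings of the outcomes under $\rho$ and $\sigma$. The number $N$ of mismatches has mean $W\,\mathrm{TV}_E(\rho,\sigma)$. Define $z_w=y'_w$ at the first $\delta W$ mismatches, and $z_w=y_w$ elsewhere.

When the state is $\rho$, the adversary samples $y'_w$ given $y_w$ and reports $z_w$. This takes at most $\delta W$ changes. When the state is $\sigma$, it samples $y_w$ given $y'_w$ and reports $z_w$ as long as its budget permits. It reports all of $z$ whenever $N\le2\delta W$. Neither adversary looks ahead.

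The output computed from the seed and $z$ cannot be $\varepsilon$-accurate for both states. By Markov's inequality,
$$2\eta\ge\Pr[N\le2\delta W]\ge1-\frac{\mathrm{TV}_E(\rho,\sigma)}{2\delta}.$$
It follows that $\omega(E,\rho,2c\delta)\le2\varepsilon$ for every $\rho$ and every $0<c<1-2\eta$. By (3), $c\,\varepsilon_{\rm na}(\delta)\le\varepsilon$. Let $c\uparrow1-2\eta$.

**(b)** Fix $\rho$, and define a POVM $E_\rho$ as follows. Simulate classically an uncorrupted run of the protocol on $\rho$, and draw a uniform index $w$. Measure the input with the POVM $E^w$ selected in that run. Record the simulated run, the index and the outcome.

Take $\sigma$ with $\|\sigma-\rho\|_{\mathcal O}>2\varepsilon$, and suppose that the true state is $\sigma$. At each step, the adversary uses a maximal coupling to turn the outcome of $E^w$ on $\sigma$ into an outcome of $E^w$ on $\rho$. With no budget, the seed and the reports would have exactly the law of an uncorrupted run on $\rho$. The number $N$ of changes would therefore have mean $W\,\mathrm{TV}_{E_\rho}(\rho,\sigma)$.

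The actual adversary follows this strategy as long as its budget permits, so the two runs agree unless $N>\delta W$. In the run with no budget, the output is accurate for $\rho$, and hence inaccurate for $\sigma$, with probability at least $1-\eta$. Thus
$$\eta\ge1-\eta-\frac{\mathrm{TV}_{E_\rho}(\rho,\sigma)}{\delta}.$$
It follows that $\omega(E_\rho,\rho,c\delta)\le2\varepsilon$ for $0<c<1-2\eta$. By (3), $\frac c2\,\omega(E_\rho,\rho,2\delta)\le2\varepsilon$. Since $\rho$ was arbitrary, $\frac c2\,\varepsilon_{\rm ad}(\delta)\le\varepsilon$. Let $c\uparrow1-2\eta$. ∎

## Appendix E. Proofs of Theorem 9 and Corollary 11

For Hermitian $\Delta_1,\dots,\Delta_m$ on $\mathbb C^D$ and any POVM $E$,
$$\sum_j\|\Delta_j\|_E\le D\max_{s\in\{\pm1\}^m}\Big\|\sum_js_j\Delta_j\Big\|. \tag{7}$$
Indeed, by (1) the left side equals $\sum_s\operatorname{tr}(F_s\sum_js_j\Delta_j)$ for some sign measurement $F$, and $\sum_s\operatorname{tr}F_s=D$.

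Call a Hermitian matrix $\Gamma$ *balanced* if $\Gamma^2=I$ and $\operatorname{tr}\Gamma=0$.

**Lemma 14.** Suppose that the family contains balanced matrices $\Gamma_1,\dots,\Gamma_m$ on a $D$-dimensional subspace, extended by zero. Suppose also that $\max_s\|\sum_j\mu_js_j\Gamma_j\|\le\beta$ for a probability vector $\mu$. Then
$$\varepsilon_{\rm na}(\delta)\ge\min\{1,2\delta/\beta\},\qquad\varepsilon_{\rm ad}(\delta)\ge\min\{1/2,2\delta/\beta\}.$$

*Proof.* Restrict all states and POVMs to the subspace. By (7), $\sum_j\mu_j\|\Gamma_j/D\|_E\le\beta$ for every $E$. So some $j$ satisfies $\|\Gamma_j/D\|_E\le\beta$. For $x\in[-1,1]$, the states $\rho_x=(I+x\Gamma_j)/D$ obey
$$\mathrm{TV}_E(\rho_x,\rho_{x'})\le\beta|x-x'|/2,\qquad\|\rho_x-\rho_{x'}\|_{\mathcal O}\ge|x-x'|.$$
For the first bound, take $x=-x'=\min\{1,2\delta/\beta\}$. For the second, take $x'=0$ and $x=\min\{1,4\delta/\beta\}$, noting that $\rho_0$ does not depend on $E$. ∎

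**Lemma 15.** If $D$ is even and $1\le m\le D$, there are balanced $\Gamma_1,\dots,\Gamma_m$ on $\mathbb C^D$ with $\max_s\|\sum_js_j\Gamma_j\|\le7\sqrt m$.

*Proof.* Conjugate a fixed balanced matrix by independent Haar unitaries. For a unit vector $v$, the variable $X=v^*\Gamma_jv$ has density proportional to $(1-x^2)^{D/2-1}$ on $[-1,1]$. Its odd moments vanish, and
$$\mathbb EX^{2n}=\prod_{l=1}^n\frac{2l-1}{D+2l-1}\le\frac{(2n-1)!!}{D^n}.$$
Hence $\mathbb Ee^{tX}\le e^{t^2/(2D)}$. For fixed $s$ and $v$, this gives
$$\Pr\Big[\Big|\sum_js_jv^*\Gamma_jv\Big|>3.5\sqrt m\Big]\le2e^{-49D/8}.$$
The unit sphere of $\mathbb C^D$ has a $1/4$-net of size at most $81^D$. The norm of a Hermitian matrix is at most twice its largest absolute quadratic form on this net. A union bound over the net and all signs gives failure probability at most $2(162e^{-49/8})^D<1$. ∎

**Proof of Theorem 9.** We have $\|\sum_jO_j^2\|\le M$ and $\|O_j\|_F\le\sqrt d$. The upper bound follows from Lemma 4 and (4), since $4\sqrt e<7$ and $\varepsilon_{\rm na}\le1$.

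For the lower bound, let $D=2\lfloor d/2\rfloor$ and $m=\min\{M,D\}$, so that $m\ge\frac23\min\{M,d\}$. Take the matrices of Lemma 15, and add zero observables if $m<M$. Lemma 14 applies with uniform $\mu$ and $\beta=7/\sqrt m$. It gives
$$\varepsilon_{\rm ad}(\delta)\ge\min\{1/2,\ 2\delta\sqrt m/7\}\ge B/5.\qquad∎$$

**Proof of Corollary 11.** Non-identity Pauli operators are balanced, and
$$\max_\psi\sum_j\mu_j|\langle\psi|O_j|\psi\rangle|=\max_s\Big\|\sum_j\mu_js_jO_j\Big\|.$$
Lemma 14 therefore gives both lower bounds.

By the minimax theorem, there is a finitely supported distribution of unit vectors $\psi$ such that $\beta_j:=\mathbb E|\langle\psi|O_j|\psi\rangle|\ge\beta$ for all $j$. Let $E$ draw $\psi$ and measure $\{P|\psi\rangle\langle\psi|P/d\}_P$, where $P$ ranges over all $d^2$ Pauli operators. Write $PO_jP=\chi_j(P)O_j$. Expanding $|\psi\rangle\langle\psi|$ in the Pauli basis and using orthogonality of characters gives
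$$\frac1d\sum_P\chi_j(P)\,P|\psi\rangle\langle\psi|P=\langle\psi|O_j|\psi\rangle\,O_j.$$
Thus $h_j(\psi,P)=\chi_j(P)\operatorname{sign}\langle\psi|O_j|\psi\rangle/\beta_j$ defines a $(1/\beta)$-representation, and (4) gives the upper bound.

For anticommuting operators, $\|\sum_j\mu_js_jO_j\|=\|\mu\|_2$. Its minimum over $\mu$ is $1/\sqrt M$. ∎

## Appendix F. Proof of Theorem 12

Choose $\varphi_1,\dots,\varphi_M\in\{\pm k^{-1/2}\}^k$ with $|\langle\varphi_j,\varphi_l\rangle|\le\theta/2$ for $j\ne l$. Such vectors exist: by Hoeffding's inequality, independent uniform choices fail with probability at most $M(M-1)e^{-k\theta^2/8}<1$. Take $\Gamma_j$ from Lemma 15 with $m=D=M$, and set
$$P_j=\varphi_j\varphi_j^*,\qquad O_j=P_j\otimes\Gamma_j.$$

**Non-adaptive protocols.** View $\sum_js_jO_j$ as a $k\times k$ block matrix. Each block is $1/k$ times a signed sum of the $\Gamma_j$, so it has norm at most $7\sqrt M/k$. Hence $\|\sum_js_jO_j\|\le7\sqrt M$.

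By (7) in dimension $kM$, every POVM $E$ satisfies $\sum_j\|O_j/M\|_E\le7k\sqrt M$. So $\|O_j/M\|_E\le7k/\sqrt M$ for some $j$. The states $\rho_\pm=P_j\otimes(I\pm x\Gamma_j)/M$ then satisfy
$$\mathrm{TV}_E(\rho_+,\rho_-)\le7kx/\sqrt M,\qquad\|\rho_+-\rho_-\|_{\mathcal O}\ge2x.$$
Take $x=\min\{1,2\delta\sqrt M/(7k)\}$.

**Adaptive protocols.** Fix a reference state $\tau$, and let
$$\mathcal S=\{j:\operatorname{tr}((P_j\otimes I)\tau)>\theta\}.$$
Bounding the row sums of the Gram matrix of $(\varphi_j)_{j\in\mathcal S}$ gives
$$|\mathcal S|\theta\le\Big\|\sum_{j\in\mathcal S}P_j\Big\|\le1+|\mathcal S|\theta/2.$$
Thus $|\mathcal S|\theta\le2$, and $\|\sum_{j\in\mathcal S}O_j^2\|=\|\sum_{j\in\mathcal S}P_j\|\le2$.

Lemma 4(a) gives a $\sqrt2$-representation of $(O_j)_{j\in\mathcal S}$ with some POVM $E_1$, which is trivial if $\mathcal S$ is empty. Lemma 4(b), applied on the first tensor factor, gives a $2\sqrt e$-representation of all the $P_j\otimes I$ with some POVM $E_2$. Let $E$ choose between them by a fair coin and record the coin. Then $\|\cdot\|_E=\frac12(\|\cdot\|_{E_1}+\|\cdot\|_{E_2})$.

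Suppose that $\mathrm{TV}_E(\tau,\sigma)\le2\delta$. Then $\|\sigma-\tau\|_{E_1}$ and $\|\sigma-\tau\|_{E_2}$ are both at most $8\delta$. For $j\in\mathcal S$, (4) gives $|\operatorname{tr}(O_j(\sigma-\tau))|\le8\sqrt2\,\delta$. For $j\notin\mathcal S$, the inequalities $-P_j\otimes I\preceq O_j\preceq P_j\otimes I$ and (4) give
$$|\operatorname{tr}(O_j(\sigma-\tau))|\le\operatorname{tr}((P_j\otimes I)\sigma)+\operatorname{tr}((P_j\otimes I)\tau)\le2\theta+16\sqrt e\,\delta.$$
Hence $\omega(E,\tau,2\delta)\le2\theta+28\delta$. Since $\tau$ was arbitrary, $\varepsilon_{\rm ad}(\delta)\le\theta+14\delta$. ∎

## References

- S. Aaronson. Shadow tomography of quantum states. STOC, 2018.
- S. Aaronson, X. Chen, E. Hazan, S. Kale and A. Nayak. Online learning of quantum states. NeurIPS, 2018.
- J. Acharya, Z. Sun and H. Zhang. Robust testing and estimation under manipulation attacks. ICML, 2021.
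- M. Aliakbarpour, V. Braverman, N.-H. Chia and Y. Liu. Adversarially robust quantum state learning and testing. arXiv:2508.13959, 2025a.
- M. Aliakbarpour, V. Braverman, N.-H. Chia, C.-Y. Lin, Y. Liu, A. Oufkir and Y.-C. Shen. Shadow tomography against adversaries. arXiv:2512.05451, 2025b.
- A. Ambainis and J. Emerson. Quantum t-designs: t-wise independence in the quantum world. CCC, 2007.
- S. Arora and S. Kale. A combinatorial, primal-dual approach to semidefinite programs. STOC, 2007.
- A. Bluhm, C. Lancien and I. Nechita. Random measurements are almost maximally incompatible. Preprint, 2025.
- A. Bluhm and I. Nechita. Joint measurability of quantum effects and the matrix diamond. Journal of Mathematical Physics, 2018.
- F. Chen and A. Rakhlin. Decision making in changing environments: robustness, query-based learning, and differential privacy. Preprint, 2025.
- S. Chen, W. Gong and Q. Ye. Optimal tradeoffs for estimating Pauli observables. FOCS, 2024.
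- A. Cheu, A. Smith and J. Ullman. Manipulation attacks in local differential privacy. IEEE S&P, 2021.
- D. Donoho. Statistical estimation and optimal recovery. Annals of Statistics, 1994.
- V. Feldman. A general characterization of the statistical query complexity. COLT, 2017.
- A. Goldar, Z. Qin, Z. Zhu, Z.-X. Gong and M. Wakin. An exponential advantage for adaptive tomography of structured states under Pauli basis measurements. arXiv:2604.26043, 2026.
- H.-Y. Huang, R. Kueng and J. Preskill. Predicting many properties of a quantum system from very few measurements. Nature Physics, 2020.
- A. Juditsky and A. Nemirovski. Nonparametric estimation by convex programming. Annals of Statistics, 2009.
- W. Matthews, S. Wehner and A. Winter. Distinguishability of quantum states under restricted families of measurements with an application to quantum data hiding. Communications in Mathematical Physics, 2009.
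- D. McNulty, F. Maciejewski and M. Oszmaniec. Estimating quantum Hamiltonians via joint measurements of noisy noncommuting observables. Physical Review Letters, 2023.
- B. Passer, O. Shalit and B. Solel. Minimal and maximal matrix convex sets. Journal of Functional Analysis, 2018.
- J. Peng, W. Li, S. Vlaski and Q. Ling. Mean aggregator is more robust than robust aggregators under label poisoning attacks on distributed heterogeneous data. arXiv:2404.13647, 2024.
- S. Senge. LAIF: Autoresearch for the rest of us. arXiv:2612.01141, 2026.
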